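# Locating a Weighted Average Derivative when the Density is Only Bounded: the Root-T Threshold in the Multivariate Case

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that a regression function $m$ has Hölder smoothness $s>1$ on the unit cube of $\mathbb R^l$ and that the errors have bounded variance. The regressors have an unknown density which is only required to be bounded above, so its support can be very irregular. We ask how close an estimate based on $T$ observations can come to a weighted average of the gradient of $m$ over the cube. The weights must be non-negative and common to all coordinates, and they may depend on the data.

At a prescribed confidence level above $3/4$, a distance of order $T^{-1/2}$ is uniformly attainable if and only if $l\le 2s$. For $2\le l\le 2s$ the minimax expected distance has exact order $\sqrt{\log T/T}$. For $l\ge2$, linear estimators have worst-case expected distance at least of order $T^{-s/(2s+2)}$. The same lower bound holds for estimating any weighted average whose weights do not depend on the errors. Our estimator is built from least squares fits in bins. Its analysis uses the multidimensional Szemerédi theorem, and the resulting constants are not of practical size.

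JEL codes: C13, C14

Keywords: Weighted average derivative, Irregular support, Minimax rate, Szemerédi's theorem

# 1 Introduction

Consider independent and identically distributed observations $(Y_t,X_t)$, with $X_t\in\mathbb R^l$, satisfying

$$Y_t=m(X_t)+u_t,\qquad E(u_t\mid X_t)=0,\qquad t=1,\dots,T. \tag{1}$$

The function $m$ is continuously differentiable on $\mathbb I=[0,1]^l$, with gradient $Dm$. A *weighted average derivative* is a vector $\int Dm\,dw$, where $w$ is a probability measure on $\mathbb I$. These vectors form the set

$$K(m)=\text{convex hull of }\{Dm(x):x\in\mathbb I\}. \tag{2}$$

When $X$ takes values in $\mathbb I$, the ordinary average derivative $\delta=E(Dm(X))$ is one point of $K(m)$. We judge an estimate $b$ by

$$d(b,m)=\min_{y\in K(m)}|b-y|.$$

The points of $K(m)$ are exactly the vectors that obey every linear equality and inequality obeyed by the gradient. This is the property that makes $\delta$ useful in index models.

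* If $m(x)=G(x'\beta)$ with $|\beta|=1$ and $G'\ge c>0$, then a non-zero $b$ has direction within $2d(b,m)/c$ of $\beta$.
* The same holds for the first block of $b$ in the partial index model $m(x)=G(x_{(1)}'\beta,x_{(2)})$.
* If $m(x)=x_{(1)}'\beta+G(x_{(2)})$, then $|b_{(1)}-\beta|\le d(b,m)$.

Economic restrictions are inherited too. Examples are the signs of marginal reactions, their ranking, and elasticities that add to one. The estimator need not be told which of these structures is present. For restrictions across coordinates, it is essential that all coordinates use the same weights.

Banerjee (2002) sought a root-$T$ average of local slopes for several regressors. He assumed a bounded second derivative, a finite error variance and a bounded density with compact support, and no smoothness of the density. His limit theorem does not hold as stated (Section 3.3). The question behind it remains: under such assumptions, can one come within $T^{-1/2}$ of *any* average of the gradient?

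We answer this question. With two derivatives, it can be done uniformly at any prescribed confidence level if and only if there are at most four regressors. With $s$ derivatives the threshold is $2s$ regressors.

# 2 Method of Estimation

Härdle and Stoker (1989) and Powell, Stock and Stoker (1989) obtain root-$T$ estimates when the density is smooth and vanishes on the boundary of its support. Newey and Stoker (1993) allow a weight function to vanish there instead. Hirshberg and Wager (2021) replace smoothness of the density by square integrability of the Riesz representer, together with Donsker conditions. For $\delta$ this still requires finite Fisher information. P. Yu (2014) shows that the direct estimator loses the root-$T$ rate when the density is positive at the boundary. Ruud (1986) and Cook and Nachtsheim (1994) reweight the regressors towards a normal or elliptical law, which the support must be able to carry.

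For a single derivative, gaps in the support do no harm. Yitzhaki (1996) shows that the simple regression slope is a weighted average derivative. Kolesár and Plagborg-Møller (2025) extend this to general supports. Hines, Diaz-Ordaz and Vansteelandt (2023) and F. Yu (2026) find optimal weights in the presence of covariates. Applied to each coordinate in turn, these methods give each coordinate different weights. Goldsmith-Pinkham, Hull and Kolesár (2024) construct common weights for several discrete treatments. We know of no earlier root-$T$ result with common weights for continuous regressors on an unrestricted support.

The univariate case suggests how to proceed. Take two probability densities $\mu_0,\mu_1$ on the support, with $\mu_1$ lying to the right of $\mu_0$. The rise $\int(\mu_1-\mu_0)m$ involves no derivatives, so it is easy to estimate. Divided by the mean displacement, it is a weighted average derivative. As in Yitzhaki's formula, the weights extend across gaps in the support.

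With several regressors, moving mass in a direction $v$ measures an average of $v'Dm$ only. Different directions use different weights, and the measurements must be reconciled. We reconcile them by moving mass around closed polygons, since the rises around a closed polygon add to zero.

Put $n=l+1$. A *polygon* is a tuple $\mathbf a=(a_1,\dots,a_n)$ of vectors in $\mathbb R^l$ with $\sum a_j=0$ and $\sum|a_j|=1$. Zero vectors are allowed.

**Definition 1** *Probability densities $\mu_1,\dots,\mu_n$, with $\mu_0=\mu_n$, form an $\mathbf a$-cycle with step $\tau_0>0$ if the following holds. For each $j$ there are random vectors $Z^-\sim\mu_{j-1}$ and $Z^+\sim\mu_j$ such that $Z^+-Z^-=\tau_ja_j$, where $\tau_j$ is a random number in $[\tau_0,3]$.*

Write $|S|$ for the volume of a set $S$. Let $N(\eta,\mathcal W)$ be the least number of $L^2$ balls of radius $\eta$ that cover $\mathcal W$. The main step in the paper is that any set of positive volume carries cycles of all shapes, and that these can be taken from a small family.

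**Proposition 1** *For every $l\ge1$ and $\kappa>0$ there are $\tau_0>0$ and $C$ with the following property. For every Borel set $S\subset\mathbb I$ with $|S|\ge\kappa/8$, there is a family $\mathcal W(S)$ of probability densities on $S$, bounded by $C$, such that*

*(i) for every polygon $\mathbf a$, the family contains an $\mathbf a$-cycle with step $\tau_0$;*

*(ii) $\log N(\eta,\mathcal W(S))\le C\eta^{-1}\log^2(2/\eta)$ for $0<\eta\le1$.*

We now describe the estimator. It uses the constants $s,L,\sigma,\kappa$ of the assumptions in Section 3. Let $\mathcal H$ be the set of functions on $\mathbb I$ whose partial derivatives of order less than $s$, including order zero, are bounded by $L$, and whose derivatives of order $\lceil s\rceil-1$ are Hölder with exponent $s+1-\lceil s\rceil$ and constant $L$.

Following Banerjee, divide $\mathbb I$ into cubic bins $H_r$. Their side is

$$h=1/\lfloor (T/T_0)^{1/l}\rfloor,$$

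where the constant $T_0$ is fixed in Lemma 1. Observations outside $\mathbb I$ are ignored.

Let $\mathbf p$ be a basis of the polynomials of degree less than $s$, orthonormal in $L^2(\mathbb I)$. In the bin with lower corner $x_r$, regress $Y_t$ on $\mathbf p((X_t-x_r)/h)$. For $s=2$ this is a linear regression. Retain the bin if the smallest eigenvalue of its cross-product matrix is at least one.

Let $\hat S$ be the union of the retained bins, and let $\hat m$ be the fitted function on $\hat S$. For $\mu\in\mathcal W(\hat S)$ we estimate $\int\mu m$ by $\hat\Theta(\mu)$, a version of $\int\mu\hat m$ that is protected against heavy tails. It is given by (5) and (13) in the Appendix.

**Definition 2** *Fix $0<\alpha\le1/2$, and put $\varepsilon=C_0\big(T^{-s/l}+\sqrt{\log(1/\alpha)/T}\big)$, where $C_0$ is the constant in (14). Let*

$$\mathcal G=\Big\{g\in\mathcal H:\ \Big|\int\mu g-\hat\Theta(\mu)\Big|\le\varepsilon\ \text{ for all }\mu\in\mathcal W(\hat S)\Big\}.$$

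*The estimator $\hat\delta_\alpha$ is the minimiser of least norm of $b\mapsto\sup_{g\in\mathcal G}d(b,g)$. The radius $\hat r_\alpha$ is the minimum value. Both are set to zero if $|\hat S|<\kappa/8$ or $\mathcal G$ is empty.*

# 3 Properties of the estimator and comparison with earlier methods

## 3.1 Large Sample Results

The assumptions are as follows.

**A1** There is a Borel set $S_0\subset\mathbb I$ with $|S_0|\ge\kappa>0$, such that $\Pr(X\in B)\ge\kappa|B|$ for all Borel sets $B\subset S_0$.

**A2** The restriction of $m$ to $\mathbb I$ belongs to $\mathcal H$, where $s>1$ and $L>0$.

**A3** $E(u_t^2\mid X_t)\le\sigma^2$, where $\sigma>0$.

The set $S_0$ is unknown and may have empty interior. If $X$ has a density $f\le\bar f$ supported in $\mathbb I$, then A1 holds with $S_0=\{f\ge1/2\}$ and $\kappa=1/(2\bar f)$. Banerjee's conditions, with smoothness of $m$ imposed on the cube, therefore imply ours with $s=2$. More generally, after a translation, A1 holds with some $\kappa$ for every law that is not singular with respect to Lebesgue measure. It covers both uniform and normal regressors.

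**Theorem 1** *Under A1 to A3 there are positive constants $c,C$, depending only on $l,s,L,\sigma,\kappa$, such that for $T\ge T_0$ and $0<\alpha\le 1/2$,*

$$\Pr\Big\{d(\hat\delta_\alpha,m)\le\hat r_\alpha\le C\Big(T^{-s/l}+\sqrt{\log(1/\alpha)/T}\Big)\Big\}\ge1-\alpha-e^{-cT}. \tag{3}$$

*If $X$ has a known density, a modified estimator satisfies (3) without the terms $T^{-s/l}$ and $e^{-cT}$.*

Thus, when $l\le2s$, we obtain a ball of radius $O(T^{-1/2})$ which contains a weighted average derivative with any prescribed probability. On the event in (3), the ball meets every closed convex set that contains all the gradients. This gives simultaneous conservative tests of all convex restrictions on the gradient.

## 3.2 Lower Bounds

Fix $\bar f>1$. Let $\mathcal M$ be the class of models satisfying A2 and A3 in which $X$ has a density $f\le\bar f$ supported in $\mathbb I$. Infima below are over all estimators. The lower bounds use only $N(0,\sigma^2)$ errors independent of $X$. They are minimax statements, and the unfavourable densities vary with $T$.

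**Theorem 2** *Let $l>2s$, and put $\gamma=\max\{1/4,\,2s/(2s+l)\}$, so that $\gamma<1/2$. There is $c>0$ such that for all large $T$,*

$$\inf_{\hat b}\sup_{\mathcal M}\Pr\{d(\hat b,m)>cT^{-\gamma}\}\ge1/4 .$$

*Consequently, for fixed $0<\alpha<1/4$, a distance $O(T^{-1/2})$ can be guaranteed with probability $1-\alpha$, uniformly over $\mathcal M$, if and only if $l\le2s$.*

Our estimator depends on $\alpha$. The next result shows that this cannot be avoided, and it determines the minimax expected distance.

**Theorem 3** *(a) If $2\le l\le2s$, there are $c,C>0$ such that for all large $T$,*

$$c\sqrt{\log T/T}\ \le\ \inf_{\hat b}\sup_{\mathcal M}E\,d(\hat b,m)\ \le\ C\sqrt{\log T/T}.$$

*The upper bound is attained by $\hat\delta_{1/T}$.*

*(b) If $l\ge2$, every sequence of estimators satisfies*

$$\lim_{M\to\infty}\limsup_{T\to\infty}\ \sup_{\mathcal M}\Pr\{\sqrt T\,d(\hat b,m)>M\}>0 .$$

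Estimators that must depend on the confidence level also occur with heavy-tailed data (Devroye, Lerasle, Lugosi and Oliveira, 2016). Here the errors can be normal, and the cause is the shape of the support.

## 3.3 Comparisons with Linear Estimators and Predetermined Weights

Call an estimator *linear* if it has the form $\sum_tc_tY_t$, where the vectors $c_t$ depend only on $X_1,\dots,X_T$. Ordinary least squares is linear. So are the estimators of Banerjee, of Härdle and Stoker, and of Powell, Stock and Stoker, when their tuning does not use the responses.

**Theorem 4** *Let $l\ge2$. There is $c>0$ such that the following hold for all large $T$.*

*(a) Let $\delta^*=\delta^*_T(m,f,X_1,\dots,X_T)\in K(m)$ be any choice of weighted average derivative, measurable in the regressors. Then*

$$\inf_{\hat b}\sup_{\mathcal M}E|\hat b-\delta^*|\ge cT^{-s/(2s+2)}.$$

*(b) Every linear estimator satisfies $\sup_{\mathcal M}E\,d(\hat b,m)\ge cT^{-s/(2s+2)}$.*

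Take $s=2$ and $l=2,3$ or $4$. Then no linear estimator has worst-case risk below order $T^{-1/3}$, while $\hat\delta_{1/T}$ attains $\sqrt{\log T/T}$. Part (a) shows that the gain cannot come from a better choice of parameter. The weighted average approached by our estimator must itself depend on the errors. None of this happens when $l=1$, where Yitzhaki's formula makes least squares sufficient.

Finally, consider Theorem 1 of Banerjee (2002). His bandwidth condition permits bins of side $h=1/\lceil T^{3/4}\rceil$, and he uses only bins with at least $l+2$ observations. For $l\ge2$, the expected number of such bins is at most

$$h^{-l}(T\bar fh^l)^4\le\bar f^4T^{-1/2}.$$

His estimator then equals zero with probability tending to one, whatever the value of $\delta$. By Theorem 4, no other bin width gives it uniform root-$T$ risk.

# 4 Conclusion

When the density is only bounded above, a weighted average of the gradient can be located at the root-$T$ rate, at every prescribed confidence level, exactly when $l\le2s$. For $2\le l\le 2s$ the expected distance carries an unavoidable factor $\sqrt{\log T}$. Linear estimators and predetermined weights lose a power of $T$.

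Two matters remain open. For $l>2s$, Theorems 1 and 2 place the optimal exponent between $s/l$ and $\gamma$ without determining it. Also, our estimator establishes what is statistically possible but is not a practical procedure, so we report no simulations.

# Appendix

Throughout, $\|\cdot\|$ is an $L^2$ norm, and the positive constants $c,C$ may change from line to line. In Lemmas 4 to 8 and the proof of Proposition 1 they depend only on $l$ and $\kappa$. The centres of a covering can be taken inside the covered set at the cost of doubling the radius. The index $j$ of a cycle is read modulo $n$.

## Bins, uniform estimation and a common point

For $y\in\mathbb R^T$, let $\mathcal Py\in L^2(\hat S)$ be the binwise least squares fit to the responses $y$. Put $\mathbf m=(m(X_t))_{t\le T}$.

**Lemma 1** *Assume A1 and A2. If $T_0$ is large enough and $T\ge T_0$, then $\Pr(|\hat S|<\kappa/8)\le e^{-cT}$. Moreover, for every sample,*

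$$\|\mathcal Py\|\le h^{l/2}|y|,\qquad \|\mathcal P\mathbf m-m\|_{L^2(\hat S)}\le CT^{-s/l}. \tag{4}$$

**Proof of Lemma 1:** Note that $T_0\le Th^l\le2^lT_0$. Let $G_r$ be the cross-product matrix of bin $r$. If the bin is retained and has fitted coefficients $\hat c$, then

$$\int_{H_r}(\mathcal Py)^2=h^l|\hat c|^2\le h^l\hat c'G_r\hat c\le h^l\sum_{X_t\in H_r}y_t^2 .$$

This gives the first bound. The fit reproduces the Taylor polynomial of $m$ in each retained bin, and the Taylor remainder is at most $Ch^s$. The second norm in (4) is therefore at most $Ch^s(1+\sqrt{Th^l})$.

Call a bin dense if $|H_r\cap S_0|\ge\kappa h^l/2$. Dense bins have total volume at least $\kappa/2$. For a polynomial $P$ of degree less than $s$, consider the infimum of $\int_BP^2$ over sets $B\subset\mathbb I$ with $|B|\ge\kappa/2$. It is continuous in $P$. It is positive for $P\ne0$, because the zero set of $P$ is null. By compactness it is at least $c\|P\|^2$.

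Let $\varrho\le1$ be the density of the measure $\kappa1_{S_0}dx$ with respect to the law of $X$. Form $\tilde G_r$ like $G_r$, giving observation $t$ the weight $\varrho(X_t)$. Then $\tilde G_r\preceq G_r$. For a dense bin, $E\tilde G_r\succeq cTh^lI$, and each entry of $\tilde G_r$ has variance at most $CTh^l$. These constants do not depend on $T_0$.

For large $T_0$, Chebyshev's inequality shows that each dense bin is retained with probability at least $1/2$. Thus $E|\hat S|\ge\kappa/4$. Changing one observation changes $|\hat S|$ by at most $2h^l\le C/T$. The bounded differences inequality completes the proof. ∎

The next lemma applies the estimator of Catoni (2012) to the links of a chain. The idea of chaining robust estimators is taken from Bartl and Mendelson (2025).

**Lemma 2** *Let $\mathcal W$ be bounded in $L^2$ and satisfy Proposition 1(ii). Let $Z_1,\dots,Z_T$ be independent random linear functionals on its span, with $\sum_tEZ_t(\nu)^2\le v^2\|\nu\|^2$. For $0<\alpha\le1/2$, the statistics (5) below satisfy, with probability at least $1-\alpha$,*

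$$\sup_{\mu\in\mathcal W}\Big|\hat\Theta(\mu)-\sum_tEZ_t(\mu)\Big|\le Cv\sqrt{\log(1/\alpha)}.$$

**Proof of Lemma 2:** For $i\ge1$, take a $2^{-i}$-net in $\mathcal W$ of size $N_i$, with $\log N_i\le C2^ii^2$. Let $\pi_i\mu$ be a nearest point of this net to $\mu$. Put $\pi_0\mu=0$ and $N_0=1$. Define

$$x_i=\log(2^{i+1}N_iN_{i-1}/\alpha),\qquad\lambda_i=2^i\sqrt{x_i}/v,\qquad\varphi(u)=\operatorname{sign}(u)\log(1+|u|+u^2/2),$$

and

$$\hat\Theta(\mu)=\sum_{i=1}^T\frac1{\lambda_i}\sum_{t=1}^T\varphi\big(\lambda_iZ_t(\pi_i\mu-\pi_{i-1}\mu)\big). \tag{5}$$

We have $e^{\pm\varphi(u)}\le1\pm u+u^2/2$. A link $\nu=\pi_i\mu-\pi_{i-1}\mu$ has norm at most $C2^{-i}$. By independence and Markov's inequality, outside an event of probability $2e^{-x_i}$,

$$\Big|\frac1{\lambda_i}\sum_t\varphi(\lambda_iZ_t(\nu))-\sum_tEZ_t(\nu)\Big|\le\frac{\lambda_iv^2\|\nu\|^2}2+\frac{x_i}{\lambda_i}\le Cv2^{-i}\sqrt{x_i}.$$

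There are at most $N_iN_{i-1}$ links at level $i$, so the exceptional probabilities add to at most $\alpha$. The errors add to at most $Cv\sqrt{\log(1/\alpha)}$. Finally, Cauchy-Schwarz gives $|\sum_tEZ_t(\mu-\pi_T\mu)|\le\sqrt T\,v2^{-T}\le v$. ∎

The following is a Helly-type argument.

**Lemma 3** *Let $\mathcal W$ be a family of densities on $\mathbb I$ satisfying Proposition 1(i). Let $\mathcal G\subset C^1(\mathbb I)$ be non-empty, with $|\int\mu(g-\tilde g)|\le2\varepsilon$ for all $g,\tilde g\in\mathcal G$ and $\mu\in\mathcal W$. Then there is a vector $b$ such that $d(b,g)\le2n\varepsilon/\tau_0$ for every $g\in\mathcal G$.*

**Proof of Lemma 3:** Put $r=2n\varepsilon/\tau_0$ and $c(v,g)=\min_xv'Dg(x)$. We must solve the system

$$v'b\ge c(v,g)-r\qquad(|v|=1,\ g\in\mathcal G).$$

Suppose it has no solution. The inequalities for one $g$ and the signed coordinate vectors define a compact set. Hence some finite subsystem, indexed by pairs $(v_j,g_j)$, has no solution. By Farkas' lemma, there is a point of the polytope

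$$\Big\{\lambda\ge0:\ \sum\lambda_j=1,\ \sum\lambda_jv_j=0\Big\}$$

at which $\sum\lambda_jc(v_j,g_j)>r$. We may take this point to be a vertex. The vectors $(v_j,1)$ with $\lambda_j>0$ are then linearly independent, so there are at most $n$ of them. Keep these indices, and add indices with zero weight until there are exactly $n$.

Take a cycle $(\mu_j)$ for the polygon $a_j=\lambda_jv_j$. Put $\bar\tau_j=E\tau_j$ and $\bar\tau=\sum\lambda_j\bar\tau_j\ge\tau_0$. The mean displacements around the cycle add to zero. Therefore $\sum_j(\bar\tau_j-\bar\tau)\lambda_j(v_j,1)=0$, and linear independence gives $\bar\tau_j\lambda_j=\bar\tau\lambda_j$ for all $j$.

The segment from $Z^-$ to $Z^+$ lies in $\mathbb I$, so

$$\int(\mu_j-\mu_{j-1})g_j\ge\bar\tau\lambda_jc(v_j,g_j).$$

The sum of the right sides exceeds $\tau_0r=2n\varepsilon$. The sum of the left sides is $\sum_j\int\mu_j(g_j-g_{j+1})\le2n\varepsilon$. This is a contradiction. ∎

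## Construction of the cycles

Fix $S$ as in Proposition 1. For a tuple $\mathbf a$ with $\sum a_j=0$ and $\sum|a_j|\le1$, put $z_j=a_1+\dots+a_j$. Call $\mathbf a$ *rich* if

$$\big|\{x:\ x+2z_j\in S\ \text{ for }j=1,\dots,n\}\big|\ge c_0 .$$

**Lemma 4** *There are $c_0,\tau_0>0$ such that every polygon $\mathbf a$ has a rich multiple $\tau\mathbf a$ with $\tau_0\le\tau\le1$.*

**Proof of Lemma 4:** We use the multidimensional Szemerédi theorem of Furstenberg and Katznelson (1978). It states that for each $\vartheta>0$ there is $N$ such that every subset of $\{1,\dots,N\}^l$ with at least $\vartheta N^l$ elements contains points $k,k+pe_1,\dots,k+pe_l$, for some integer $p\ge1$. Take $\vartheta=\kappa/(16\cdot3^l)$. The rest is the standard averaging argument of Varnavides.

For $x\in[-1,2]^l$, let

$$E_x=\Big\{k\in\{1,\dots,N\}^l:\ x+\frac1{lN}\sum_{j\le l}k_jz_j\in S\Big\}.$$

Each shift has length at most one. The average over $x$ of $\#E_x/N^l$ is therefore $|S|/3^l\ge2\vartheta$. It follows that $\#E_x\ge\vartheta N^l$ on a set of $x$ of volume at least $3^l\vartheta=\kappa/16$.

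There are at most $N^{l+1}$ pairs $(k,p)$. One pair thus works for a set of $x$ of volume at least $c_0=\kappa/(16N^{l+1})$. Since $z_n=0$, translating this set shows that $\tau\mathbf a$ is rich for $\tau=p/(2lN)$. Take $\tau_0=1/(2lN)$. ∎

Lemma 4 already gives cycles made of translates of one set, but it gives no bound on covering numbers. To obtain one, we select the cycles by a concave programme.

Regard $S$ as a subset of the torus $\mathbb T=(\mathbb R/5\mathbb Z)^l$. Let $\Omega=\mathbb T\times[0,1]^n$, with Lebesgue measure and points $(x,k)$. For a rich tuple $\mathbf a$, define

$$y_j(x,k)=x+2z_j+\sum_ik_ia_i,\qquad E_j=\{(x,k):y_j(x,k)\in S\}.$$

Let $R_j$ denote integration over $k_j$, viewed as an orthogonal projection in $L^2(\Omega)$. A *flow* is a tuple $F=(F_1,\dots,F_n)$ with $0\le F_j\le1_{E_j}$. Put

$$(BF)_j=R_j(F_j-F_{j-1}),$$

and call $F$ *balanced* if $BF=0$. Note that $\|B\|\le2$.

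With $A=1+(5^l+1)/c_0$ and $Q(u)=u+(1-u)\log(1-u)$, define

$$J(F)=\sum_j\int_\Omega\Big[AF_j-F_j\log\frac{F_j}{R_jF_j}-Q(F_j)\Big].$$

The middle term integrates to $\int R_jF_j\log R_jF_j-\int F_j\log F_j$. Hence $J$ is $L^2$-continuous on the closed convex set of flows. The function $u\log(u/u')$ is jointly convex and $Q''\ge1$. So $J$ is strongly concave, in the sense that $J(F)+\frac12\|F\|^2$ is concave. Let $F^*$ be the unique maximiser of $J$ among balanced flows.

**Lemma 5** *The components of $F^*$ have a common integral $M^*\ge1/A$. Let $\mu_j^{\mathbf a}$ be the density of $y_j(x,k)$ when $(x,k)$ has density $F_j^*/M^*$. Then $\mu^{\mathbf a}_j\le A1_S$. Moreover $\mu_{j-1}^{\mathbf a}$ and $\mu_j^{\mathbf a}$ can be coupled so that $Z^+-Z^-$ is $a_j$ times a number in $[1,3]$.*

**Proof of Lemma 5:** Balance makes the integrals equal. Consider the flow whose components all equal the indicator of $\bigcap_iE_i$. It is balanced, and by richness its components have integral at least $c_0$. Since $Q(1)=1$ and $u\log u\ge-1$, its value of $J$ is at least $n[(A-1)c_0-5^l]=n$. On the other hand, Jensen's inequality and $Q\ge0$ give $J(F^*)\le nAM^*$. Hence $M^*\ge1/A$. The bound on $\mu_j^{\mathbf a}$ follows because $x\mapsto y_j(x,k)$ is a translation.

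By balance, $F^*_{j-1}/M^*$ and $F^*_j/M^*$ give the same law to $(x,k_{-j})$, where $k_{-j}$ omits coordinate $j$. Draw $(x,k_{-j})$ from this law. Then draw $k_j^-$ and $k_j^+$ from the two conditional laws. The resulting points $Z^-=y_{j-1}$ and $Z^+=y_j$ satisfy

$$Z^+-Z^-=(2+k_j^+-k_j^-)a_j$$

on the torus. Both points lie in $\mathbb I$, and the right side has length at most $3$. The period is $5$, so the equality also holds in $\mathbb R^l$. ∎

We next turn to the dual programme. For $\phi\in L^2(\Omega)^n$, let

$$\Psi(\phi)=\max_{F\text{ a flow}}\{J(F)+\langle\phi,BF\rangle\},$$

with maximiser $F_\phi$. By strong concavity, the maximiser of $J(F)+\langle w-A,F\rangle$ is a $1$-Lipschitz function of $w$. Hence $\Psi$ is convex, and its gradient $\nabla\Psi(\phi)=BF_\phi$ is $4$-Lipschitz. Since $BF^*=0$, strong concavity also gives

$$\tfrac12\|F_\phi-F^*\|^2\le\Psi(\phi)-J(F^*). \tag{6}$$

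For bounded $w$ the maximiser is explicit. Put

$$\Gamma_j(t)=R_j\Big[\frac{1_{E_j}}{t+e^{-w_j}}\Big],\qquad0\le t\le1 .$$

Where $\Gamma_j(0)>1$, let $U_j\in(0,1)$ solve $\Gamma_j(U_j)=1$. Elsewhere let $U_j=0$. Then the maximiser is

$$F_j=\frac{1_{E_j}U_j}{U_j+e^{-w_j}},\qquad\text{and}\qquad R_jF_j=U_j. \tag{7}$$

To check this, note that the problem separates over $j$ and $(x,k_{-j})$. Where $U_j>0$, formula (7) is bounded away from $0$ and $1$ on $E_j$ along the line. It solves the first-order condition $\log\{F_j/(1-F_j)\}=w_j+\log R_jF_j$, which is sufficient by concavity. Where $\Gamma_j(0)\le1$, Jensen's inequality bounds the objective of any non-zero competitor $\tilde F_j$ by $(R_j\tilde F_j)\log\Gamma_j(0)\le0$, so zero is optimal.

The flow $F_\phi$ is obtained by taking $w_j=A+R_j\phi_j-R_{j+1}\phi_{j+1}$.

Let $\mathcal B_\Lambda=\{\phi:0\le\phi_j\le\Lambda\text{ for all }j\}$ and $V(\Lambda)=\min_{\mathcal B_\Lambda}\Psi$. The minimum exists by weak compactness. The entropy term in $J$ was included to obtain the following estimate.

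**Lemma 6** *For $\Lambda\ge1$ we have $V(\Lambda)\le J(F^*)+Ce^{-c\Lambda}$.*

**Proof of Lemma 6:** Let $\phi=\phi^\Lambda$ be a minimiser. Replacing $\phi_j$ by $R_j\phi_j$, we may assume that $\phi_j$ does not depend on $k_j$. Put $F=F_\phi$ and $\zeta=BF=\nabla\Psi(\phi)$. The optimality conditions say that, almost everywhere,

$$\zeta_j>0\ \Rightarrow\ \phi_j=0,\qquad\zeta_j<0\ \Rightarrow\ \phi_j=\Lambda. \tag{8}$$

We first prove that $\|\zeta\|_{L^1}\le Ce^{-c\Lambda}$.

Fix $x$, and call the pairs $(j,k_{-j})$ *nodes*. The nodes have total measure $n$, and $\phi,\zeta,U$ are functions on them. Define a Markov chain as follows. From a node $(j,k_{-j})$ with $U_j>0$, draw $k_j$ from the density $F_j/U_j$ and move to $(j+1,k_{-(j+1)})$. Kill the chain at nodes with $U_j=0$. Let $\Pi$ be its transition operator. By (7),

$$F_j/U_j\le\exp\{A+\phi(\text{old node})-\phi(\text{new node})\}. \tag{9}$$

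Let $\epsilon_0=e^{-nA}/2$. Divide $(0,\Lambda)$ into $\lceil n/\epsilon_0\rceil$ open intervals of equal length $W$, so that $W\ge c\Lambda$. For one of these intervals, say $(t_0,t_0+W)$, the nodes with $\phi$ in that interval have measure at most $\epsilon_0$. Call these nodes *middle*. Call a node *low* if $\phi\le t_0$ and *high* if $\phi\ge t_0+W$.

Let $p$ be the probability, as a function of the starting node, that the chain visits a high node before any low node. Then $p=0$ on low nodes and $p=1$ on high nodes, while $p=\Pi p$ on middle nodes.

At a low node, $\Pi p$ is the total probability of paths that pass through $r-1$ middle nodes and reach a high node at step $r$, for some $r\ge1$. By (9), such a path has density at most $e^{Ar-W}$ relative to the chain that draws each $k_j$ uniformly. For the uniform chain, the nodes at times $n,2n,\dots$ are independent and uniform on one layer. Therefore, at every low node,

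$$\Pi p\le\sum_{r\ge1}e^{Ar-W}\epsilon_0^{\lfloor(r-1)/n\rfloor}\le2ne^{nA}e^{-W}.$$

By (8), $\zeta$ is positive only on low nodes and negative only on high nodes. Its integral over the nodes is zero. Integrating over the nodes and using the definition of $B$, we obtain

$$\tfrac12\int|\zeta|=-\int p\,\zeta=\int U(\Pi p-p)\le\int_{\text{low}}U\,\Pi p\le2n^2e^{nA}e^{-W}.$$

Integration over $x$ gives the claimed bound on $\|\zeta\|_{L^1}$.

By convexity,

$$V(\Lambda)-V(\Lambda+1)\le\langle\zeta,\phi^\Lambda-\phi^{\Lambda+1}\rangle\le(\Lambda+1)\|\zeta\|_{L^1}.$$

Summing these inequalities gives $V(\Lambda)\le\lim_{\Lambda'\to\infty}V(\Lambda')+Ce^{-c\Lambda}$.

It remains to bound the limit. By (8), $\langle\phi,\zeta\rangle\le0$, so $V(\Lambda)\le J(F_{\phi^\Lambda})$. Along a sequence $\Lambda\to\infty$, these flows converge weakly to a flow. That flow is balanced because $\|\zeta\|_{L^1}\to0$. Since $J$ is concave and continuous, it is weakly upper semicontinuous. Hence $\lim V\le J(F^*)$. ∎

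## Covering numbers

To compare different tuples $\mathbf a$, we change coordinates. From now on, the $j$th component of a flow or of $\phi$ is written as a function of $(y,k)$, where $y=y_j(x,k)$. This change preserves measure and leaves $\mathcal B_\Lambda$ unchanged. It turns every $E_j$ into $S\times[0,1]^n$.

All dependence on $\mathbf a$ now lies in the operators

$$(R_{j,q}g)(y,k)=\int_0^1g\big(y+(u-k_j+q)a_j,\ k+(u-k_j)e_j\big)\,du,\qquad q\in\{-2,0,2\}.$$

Indeed, $R_j$ in (7) becomes $R_{j,0}$. Since $y_j-y_{j-1}=2a_j$, we also have

$$w_j=A+R_{j,0}\phi_j-R_{j+1,2}\phi_{j+1},\qquad(BF)_j=R_{j,0}F_j-R_{j,-2}F_{j-1}. \tag{10}$$

The next proof passes to a spectral measure, a familiar device in entropy bounds for ergodic averages (see Talagrand, 1996).

**Lemma 7** *Fix $g\in L^2(\Omega)$ and $0<\eta\le1$. The set $\{R_{j,q}g:a_j\in\mathbb R^l\}$ can be covered by $(2/\eta)^C$ balls of radius $\eta\|g\|$. The same holds if $g$ has an additional argument in $[0,1]$ on which the operator does not act.*

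**Proof of Lemma 7:** Extend $g$ by zero to all $k_j\in\mathbb R$. Then $R_{j,q}g$ is the restriction to $k_j\in[0,1]$ of

$$\int_{-1}^1g\big(y+(r+q)a_j,\ k+re_j\big)\,dr .$$

Take Fourier transforms in $(y,k_j)$, with frequencies $(\xi,\omega)$. This operator multiplies $\hat g$ by $e^{-iq\omega}\chi(a_j'\xi+\omega)$, where $\chi(u)=2e^{iqu}\sin(u)/u$. By Plancherel's theorem, it suffices to cover the functions $\chi(a_j'\xi+\omega)$ in $L^2(\nu)$, for an arbitrary probability measure $\nu$ on the frequencies. All other arguments of $g$ are integrated out in forming $\nu$.

Setting $\chi$ to zero for $|u|>1/\eta$ changes it by at most $2\eta$. The truncated function has total variation at most $C/\eta$. It is therefore a linear combination of four monotone functions with values in $[0,1]$, with coefficients of modulus at most $C/\eta$.

A fixed monotone function, composed with the members of a vector space of functions of dimension $l+1$, gives a VC-subgraph class with index bounded in terms of $l$. When its values lie in $[0,1]$, such a class is covered by $(2/\eta)^C$ balls of radius $\eta^2$ in every $L^2(\nu)$. These facts are Lemmas 2.6.15 and 2.6.18(viii) and Theorem 2.6.7 of van der Vaart and Wellner (1996). Combining the four coverings gives radius $C\eta$, and rescaling $\eta$ proves the lemma. ∎

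**Lemma 8** *Fix $\Lambda\ge1$, $\phi\in\mathcal B_\Lambda$ and $0<\eta\le1$. As $\mathbf a$ varies, the pairs $(F_\phi,\nabla\Psi(\phi))$ can be covered by $\exp\{C(\Lambda+\log(2/\eta))\}$ balls of radius $\eta$.*

**Proof of Lemma 8:** By Lemma 7, the functions $w$ in (10) have an $\eta$-net of the stated size. Its members $\bar w$ can be taken to satisfy $|\bar w_j|\le A+\Lambda$. Replacing $w$ by the nearest $\bar w$ in (7), with $\mathbf a$ unchanged, moves the flow by at most $\eta$. We may therefore fix $\bar w$.

Now $\Gamma_j$ is $R_{j,0}$ applied to the fixed function $1_S(y)/(t+e^{-\bar w_j(y,k)})$ of $(y,k,t)$. This function is bounded by $e^{A+\Lambda}$.

Consider two tuples, giving $\Gamma_j,U_j,F_j$ and $\tilde\Gamma_j,\tilde U_j,\tilde F_j$. Suppose that $U_j<\tilde U_j$ at some point. Jensen's inequality gives $\partial_t\tilde\Gamma_j\le-\tilde\Gamma_j^2$. Thus for $U_j<t<\tilde U_j$,

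$$\Gamma_j(t)\le1,\qquad\tilde\Gamma_j(t)\ge1+\tilde U_j-t .$$

It follows that $|U_j-\tilde U_j|^3\le3\int_0^1(\Gamma_j-\tilde\Gamma_j)^2dt$. Formula (7) is $e^{A+\Lambda}$-Lipschitz in $U_j$, so

$$\|F_j-\tilde F_j\|\le Ce^\Lambda\|\Gamma_j-\tilde\Gamma_j\|^{2/3}.$$

Cover the functions $\Gamma_j$ at radius $c(\eta e^{-\Lambda})^{3/2}$, using Lemma 7. This gives a covering of the flows of the stated size.

Finally, for each centre $\bar F$ of this covering, use (10) and Lemma 7 to cover the functions $B\bar F$. Since $\|B\|\le2$, we have covered the pairs at radius $C\eta$. Rescale $\eta$. ∎

**Proof of Proposition 1:** Let $\mathcal W(S)$ consist of all densities $\mu_j^{\mathbf a}$ with $\mathbf a$ rich. Lemmas 4 and 5 give boundedness and part (i).

In the new coordinates, $\mu_j^{\mathbf a}(y)=\int F_j^*(y,k)\,dk/M^*$. This is a Lipschitz function of $F^*$, because $M^*\ge1/A$. For part (ii) it is therefore enough to cover the flows $F^*$.

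We approximate them by Nesterov's (1983) accelerated gradient method, in the form given by Tseng (2008), with each gradient rounded to a net. The stability of such methods under gradient errors is known (d'Aspremont, 2008). We include the short calculation.

Fix $\Lambda\ge1$ and $0<\eta'\le1$. For each $\phi\in\mathcal B_\Lambda$, fix an $\eta'$-net for the gradients at $\phi$, as in Lemma 8. These nets do not depend on $\mathbf a$. Starting from $\phi^0=\psi^0=0$, put $\theta_r=2/(r+2)$ and

$$\begin{aligned}
\chi^r&=(1-\theta_r)\phi^r+\theta_r\psi^r,\\
\psi^{r+1}&=\text{the projection of }\psi^r-g^r/(4\theta_r)\text{ on }\mathcal B_\Lambda,\\
\phi^{r+1}&=(1-\theta_r)\phi^r+\theta_r\psi^{r+1}.
\end{aligned}$$

Here $g^r$ is a point of the net at $\chi^r$ within $\eta'$ of $\nabla\Psi(\chi^r)$.

Let $\bar\phi$ minimise $\Psi$ on $\mathcal B_\Lambda$. Put $e_r=\Psi(\phi^r)-V(\Lambda)\ge0$ and $d_r=\|\psi^r-\bar\phi\|$. Let $\ell$ be the affine function tangent to $\Psi$ at $\chi^r$. Convexity and the Lipschitz bound on $\nabla\Psi$ give

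$$\Psi(\phi^{r+1})\le(1-\theta_r)\Psi(\phi^r)+\theta_r\big[\ell(\psi^{r+1})+2\theta_r\|\psi^{r+1}-\psi^r\|^2\big].$$

The point $\psi^{r+1}$ minimises $\langle g^r,\psi\rangle+2\theta_r\|\psi-\psi^r\|^2$ on $\mathcal B_\Lambda$, a convex set of diameter at most $C\Lambda$. The bracket is therefore at most

$$\ell(\bar\phi)+C\Lambda\eta'+2\theta_r(d_r^2-d_{r+1}^2).$$

Since $\ell(\bar\phi)\le V(\Lambda)$, we obtain

$$e_{r+1}\le(1-\theta_r)e_r+C\theta_r\Lambda\eta'+2\theta_r^2(d_r^2-d_{r+1}^2).$$

Divide by $\theta_r^2$ and sum over $r<M$. Using $\theta_0=1$ and $(1-\theta_r)/\theta_r^2\le1/\theta_{r-1}^2$, we find

$$e_M\le C\Lambda\eta'+C\Lambda^2/M^2. \tag{11}$$

Choose $\Lambda=C_1\log(2/\eta)$ with $C_1$ large, $M=\lceil\Lambda/\eta\rceil$ and $\eta'=\eta^2/\Lambda$. Then (6), (11) and Lemma 6 give

$$\|F_{\phi^M}-F^*\|\le C\eta. \tag{12}$$

The iterates depend on $\mathbf a$ only through the choices of $g^0,\dots,g^{M-1}$. Given the earlier choices, each has at most $(2/\eta)^C$ possible values. Thus $\phi^M$ takes at most $(2/\eta)^{CM}$ values. For each value, Lemma 8 covers the flows $F_{\phi^M}$ by $(2/\eta)^C$ balls of radius $\eta$.

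By (12), the flows $F^*$ are covered by $\exp\{C\eta^{-1}\log^2(2/\eta)\}$ balls of radius $C\eta$. This proves (ii). ∎

## The upper bound

**Proof of Theorem 1:** Condition on regressors for which $|\hat S|\ge\kappa/8$. Let $\mathcal P^*$ be the adjoint of $\mathcal P$. Apply Lemma 2 to $\mathcal W(\hat S)$ with

$$Z_t(\nu)=(\mathcal P^*\nu)_t\,Y_t,\qquad v^2=(L^2+\sigma^2)h^l. \tag{13}$$

The moment condition follows from (4), because observations outside $\mathbb I$ receive zero weight. Also $\sum_tEZ_t(\mu)=\int\mu\,\mathcal P\mathbf m$, where the expectation is conditional on the regressors. By (4) and Lemma 2, there is a constant $C_0$ such that, with conditional probability at least $1-\alpha$,

$$\sup_{\mu\in\mathcal W(\hat S)}\Big|\hat\Theta(\mu)-\int\mu m\Big|\le C_0\Big(T^{-s/l}+\sqrt{\log(1/\alpha)/T}\Big)=\varepsilon. \tag{14}$$

On this event $m\in\mathcal G$, so $d(\hat\delta_\alpha,m)\le\hat r_\alpha$. Lemma 3 gives $\hat r_\alpha\le2n\varepsilon/\tau_0$. Together with Lemma 1, this proves (3).

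The estimator is measurable. Indeed, $\hat S$ takes finitely many values, and for each of them (5) involves finitely many statistics. Since $\mathcal H$ is compact in $C^1$, the criterion in Definition 2 is upper semicontinuous in these statistics. It is also convex and $1$-Lipschitz in $b$.

If $X$ has a known density $f$, replace $\hat S$ by $\{f\ge\kappa\}\cap\mathbb I$, which has volume at least $\kappa$. Take

$$Z_t(\nu)=\frac{\nu(X_t)Y_t}{Tf(X_t)},\qquad v^2=\frac{L^2+\sigma^2}{\kappa T},$$

and apply Lemma 2 without conditioning. Then $\sum_tEZ_t(\mu)=\int\mu m$. The same argument applies with $T^{-s/l}$ omitted from $\varepsilon$. ∎

## The lower bounds

Let $l\ge2$, and let the errors be $N(0,\sigma^2)$, independent of the regressors. Fix $0<\rho<1/8$ such that $(1+\rho)(1-8\rho)^{-l}\le\bar f$. Choose a smooth function $G$ of period one with

$$G(t)=t-\tfrac12\ \text{ on }[3\rho,1-3\rho],\qquad G'\le1,\qquad G'\le0\ \text{ on }[-2\rho,2\rho].$$

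For example, let $1-G'$ be the periodic extension of a smooth probability density on $(-3\rho,3\rho)$ that is at least one on $[-2\rho,2\rho]$.

Let $1/\theta$ be a positive integer, and write $\{\cdot\}$ for the fractional part. Define

$$S_\theta=\big\{x\in\mathbb I:\ 4\rho\le\{x_i/\theta\}\le1-4\rho\text{ for all }i\big\},\qquad f_\theta=(1-8\rho)^{-l}1_{S_\theta},$$

and, for $\Delta>0$,

$$m_\pm(x)=\Delta\big[G(x_2/\theta\pm\rho x_1)\mp\rho x_1\big].$$

The derivatives of $m_\pm$ of order $i$ are $O(\Delta\theta^{-i})$. Hence $m_\pm\in\mathcal H$ whenever $\Delta\le c_*\theta^s$, for a suitable $c_*>0$.

**Lemma 9** *On $S_\theta$ we have $m_+=m_-=\Delta G(x_2/\theta)$, and this function is bounded there by $\Delta$ in absolute value. For every $b\in\mathbb R^l$,*

$$\rho\,|\theta b_2-\Delta|\le d(b,m_+)+d(b,m_-). \tag{15}$$

**Proof of Lemma 9:** On $S_\theta$, the arguments of $G$ stay in the intervals where $G$ is linear. This gives the first claim.

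Differentiation shows that the affine function $\ell_\pm(b)=\rho(\theta b_2-\Delta)\mp b_1$ vanishes at every gradient of $m_\pm$. It therefore vanishes on $K(m_\pm)$. Each of these two functions is $2$-Lipschitz, and their sum is $2\rho(\theta b_2-\Delta)$. This gives (15). ∎

Thus $m_+$ and $m_-$ generate the same data. An estimate that is accurate for both must have a second coordinate near $\Delta/\theta$, although the signal has size only $\Delta$.

**Proof of Theorem 2:** We perturb the density and the regression function by shared random signs, as in Robins, Tchetgen Tchetgen, Li and van der Vaart (2009).

Choose a smooth function $\chi$ with values in $[0,1]$ and compact support in $(0,1)$, equal to one on $[2\rho,1-2\rho]$. Choose $0<c_1\le1$ with $c_1\sup|\chi'|\le1/2$. Give each cell of the grid of side $\theta$ an independent uniform sign, and let $\xi(x)$ be the sign of the cell containing $x$. Put

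$$f_\xi=f_\theta\,\big[1+\rho\,\xi(x)G(x_2/\theta)\big],$$

$$m_\xi=\Delta\Big[(1-\rho c_1)G(x_2/\theta)+c_1\xi(x)\prod_i\chi(\{x_i/\theta\})\Big].$$

Each $f_\xi$ is a density bounded by $\bar f$, and it gives every cell probability $\theta^l$. After decreasing $c_*$ if necessary, $m_\xi\in\mathcal H$ for $\Delta\le c_*\theta^s$.

Where $\chi'(\{x_2/\theta\})\ne0$ we have $G'(x_2/\theta)\le0$, and elsewhere $G'\le1$. It follows that

$$\theta b_2\le(1-\rho c_1)\Delta\qquad\text{for all }b\in K(m_\xi). \tag{16}$$

Let $\mathbb Q_0$ and $\mathbb Q_1$ be the laws of the sample under $(f_\xi,m_+)$ and $(f_\xi,m_\xi)$ respectively, averaged over the signs. The regressors have the same law under both. Given the regressors, the signs remain independent. With $\psi_t=\rho G(X_{t2}/\theta)$, we have

$$m_\xi(X_t)-m_+(X_t)=c_1\Delta\,(\xi(X_t)-\psi_t).$$

Put $\lambda=c_1^2\Delta^2/\sigma^2$. Given the regressors, the Kullback-Leibler divergence of $\mathbb Q_1$ from $\mathbb Q_0$ is a sum over cells. The contribution of one cell is at most the logarithm of the second moment of its likelihood ratio, namely

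$$\log E\exp\Big\{\lambda\sum_{X_t\text{ in the cell}}(\xi-\psi_t)(\tilde\xi-\psi_t)\Big\}.$$

Here $\xi$ and $\tilde\xi$ are independent draws from the conditional law of the cell's sign. Each product lies in $[-4,4]$, so a cell with $r$ observations contributes at most $4\lambda r$.

If a cell has just one observation, the conditional mean of its sign is $\psi_t$. The product then has mean zero, and Hoeffding's lemma bounds the contribution by $8\lambda^2$. The expected number of observations that share a cell is at most $T^2\theta^l$. Hence

$$\mathrm{KL}(\mathbb Q_1\,\|\,\mathbb Q_0)\le8T\lambda^2+4\lambda T^2\theta^l .$$

Take $\theta=1/\lceil T^{\gamma/s}\rceil$ and $\Delta=c_2\theta^s$. The choice of $\gamma$ gives $T\theta^{4s}\le1$ and $T^2\theta^{2s+l}\le1$. For small $c_2$, Pinsker's inequality bounds the total variation distance between $\mathbb Q_0$ and $\mathbb Q_1$ by $1/4$.

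Let $r_0=\rho^2c_1\Delta/4$, and suppose that $\sup_{\mathcal M}\Pr\{d(\hat b,m)>r_0\}<1/4$. Consider the event

$$\mathcal E=\{\theta\hat b_2\ge(1-\rho c_1/2)\Delta\}.$$

Lemma 9, applied for each $f_\xi$, gives $\mathbb Q_0(\mathcal E)>1/2$. Inequality (16) gives $\mathbb Q_1(\mathcal E)<1/4$. This contradicts the total variation bound.

Since $r_0\ge cT^{-\gamma}$, the first assertion follows. The second follows from the first and from Theorem 1, used at level $\alpha/2$. ∎

**Proof of Theorem 3:** All sets $K(g)$ with $g\in\mathcal H$ lie in the ball of radius $L\sqrt l$ about zero. Projection on this ball increases no distance to them, so $|\hat\delta_\alpha|\le L\sqrt l$. The loss is therefore bounded, and Theorem 1 with $\alpha=1/T$ gives the upper bound in (a).

For the lower bounds, use the density $f_\theta$ with $\theta=1/\lceil T^{1/(4s)}\rceil$. Both values of $\Delta$ below satisfy $\Delta\le c_*\theta^s$ for large $T$. Let $P_+$ be the common law of the sample under $m_\pm$, and let $P_0$ be its law under $m=0$. Suppose that

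$$P_+\{d(\hat b,m_+)+d(\hat b,m_-)\le\rho\Delta/2\}\ge1/2. \tag{17}$$

By (15), the event $\{\hat b_2\ge\Delta/(2\theta)\}$ then has $P_+$-probability at least $1/2$. The second moment of $dP_+/dP_0$ under $P_0$ is at most $e^{T\Delta^2/\sigma^2}$. Since $K(0)=\{0\}$, Cauchy-Schwarz yields

$$P_0\{d(\hat b,0)\ge\Delta/(2\theta)\}\ge\tfrac14e^{-T\Delta^2/\sigma^2}. \tag{18}$$

For (a), take $\Delta=\sigma\sqrt{\log T/(8sT)}$. If the maximal risk were at most $\rho\Delta/8$, Markov's inequality would give (17). By (18), the risk at $m=0$ would then be at least $\Delta T^{1/(8s)}/8>\rho\Delta/8$. This contradiction proves the lower bound.

For (b), suppose the limit is zero. Choose $M>0$ such that $\sup_{\mathcal M}\Pr\{\sqrt T\,d(\hat b,m)>M\}\le1/4$ for all large $T$. Take $\Delta=4M/(\rho\sqrt T)$, so that (17) holds. The right side of (18) is now a positive constant, while $\sqrt T\Delta/\theta\to\infty$. This contradicts the supposition. ∎

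**Proof of Theorem 4:** Use the density $f_\theta$ with $\theta=1/\lceil T^{1/(2s+2)}\rceil$, and take $\Delta=c_*\theta^s$.

(a) Let $R$ be the supremum of $E|\hat b-\delta^*|$ over $m\in\mathcal H$, for this density and normal errors. We may assume that $R$ is finite. Let $E_+$ denote expectation under $m_+$. Since $d(\hat b,m)\le|\hat b-\delta^*|$, Lemma 9 gives

$$\theta\,E_+\hat b_2\ge\Delta-2R/\rho. \tag{19}$$

Put $N=\lceil\Delta\sqrt T/\sigma\rceil$. For $0\le i\le N$, let $\delta_i^*$ be the target when the regression function is $(i/N)m_+$. Given the regressors, the laws of the responses for consecutive values of $i$ have Kullback-Leibler divergence at most $1/2$. Their total variation distance is thus at most $1/2$. The two conditional risks therefore add to at least $|\delta_i^*-\delta_{i-1}^*|/2$.

Taking expectations gives $E|\delta_i^*-\delta_{i-1}^*|\le4R$. As $\delta_0^*=0$, it follows that $E_+|\hat b|\le(4N+1)R$. Comparing with (19), either $R\ge\rho\Delta/4$ or

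$$R\ge\frac{\Delta}{10N\theta}\ge\frac{\sigma}{20\,\theta\sqrt T}.$$

The last inequality holds for large $T$, because $\Delta\sqrt T\to\infty$. Both lower bounds have order $T^{-s/(2s+2)}$.

(b) Let $\hat b=\sum_tc_tY_t$ have maximal risk $R'$. Define $\delta^*$ as the point of $K(m)$ nearest to $\sum_tc_tm(X_t)$. Then

$$|\hat b-\delta^*|\le d(\hat b,m)+2\Big|\sum_tc_tu_t\Big|.$$

The risk at $m=0$ shows that $E|\sum_tc_tu_t|\le R'$. Hence $E|\hat b-\delta^*|\le3R'$, and the bound in (a) applies. ∎
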